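# The Optimal Number of Equivalence Queries for Learning Sparse Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire and Sellie showed that a $t$-sparse polynomial in $n$ boolean variables over any field can be identified with $nt+2$ equivalence queries and $O(nt^3)$ membership queries. We determine how far the first of these bounds can be lowered. Not counting a final confirming query, $\lfloor (t-1)/2\rfloor$ equivalence queries suffice with $O(nt^3)$ membership queries. For $t<n$, no deterministic learner does better with $\binom{n-t}{2}-t$ membership queries. More generally, suppose that $q\ge Cnt^4$ membership queries are allowed, where $C$ is an absolute constant, and let $r$ be the largest radius of a Hamming ball with at most $q/2$ points. Then the optimal number of equivalence queries lies between $\lfloor t/2^{r+2}\rfloor$ and $3t/2^{r+1}$. In narrower ranges of the parameters we find the leading constant, or the exact value. Our algorithms are proper and run in time polynomial in $n$, $t$ and $q$, while the lower bounds allow arbitrary hypotheses and unlimited computation. In contrast, there is a semilattice of height $n$ on which $nt$ equivalence queries are necessary, however many membership queries are allowed.

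## 1 Introduction

We study the exact identification of a polynomial $f:\{0,1\}^n\to F$ with at most $t$ nonzero terms, where $F$ is any field. In Angluin's model [1], the learner may ask for the value of $f$ at a point (a *membership query*). It may also propose a hypothesis and, if the hypothesis is wrong, receive a point at which it errs (an *equivalence query*). The second kind of query is usually the expensive one, since it stands for a mistake made in use or for a batch of random examples.

Schapire and Sellie [15] gave a polynomial-time algorithm that makes $nt+2$ equivalence queries and $O(nt^3)$ membership queries. If equivalence queries are forbidden, then $n^{\Theta(\log t)}$ membership queries are necessary and sufficient for polynomially bounded $t$ [9, 14]. This paper determines what happens between these two results.

Let $E(n,t,q)$ be the least worst-case number of equivalence queries made by a deterministic learner that makes at most $q$ membership queries. The learner knows $n$ and $t$, and need not have its final answer confirmed. (Requiring confirmation adds exactly one query.) Let $V_r=\sum_{i\le r}\binom ni$, and let $C$ denote a sufficiently large absolute constant.

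Our main result is that if $q\ge Cnt^4$, and $r\le n$ is the largest integer with $2V_r\le q$, then

$$\left\lfloor \frac{t}{2^{r+2}}\right\rfloor\ \le\ E(n,t,q)\ \le\ \frac{3t}{2^{r+1}} .$$

Thus the factor $n$ in the bound $nt+2$ can be removed entirely. If $t$ and $q$ are polynomial in $n$, the factor $t$ cannot be removed. To halve the number of equivalence queries, the learner must, roughly, be able to afford one more layer of a Hamming ball.

We make this precise in two ranges. If $k\ge1$, $t<n$ and $Ct^3V_k\le q\le\binom{n-t}{k+1}-t$, then we obtain the exact value

$$E(n,t,q)=\left\lfloor\frac{t-1}{2^{k+1}-2}\right\rfloor .$$

The upper bound here needs only $q\ge Ct^3V_k$. In particular, $\lfloor(t-1)/2\rfloor$ equivalence queries always suffice with $O(nt^3)$ membership queries. If instead $V_r\ge(nt)^C$ and $V_r+V_r^{0.95}\le q\le V_{r+1}-t$, then $E(n,t,q)$ equals $t/2^{r+1}$ up to rounding and a factor $1+4e^{-r/8}$.

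The bound of [15] holds on every semilattice of height $n$. We show that in this generality it is optimal to within an additive constant of two. The improvement is therefore due to the structure of the boolean domain.

The lower bounds come from explicit families of polynomials. Most of our work goes into showing that no family is harder. Two distinct polynomials that agree on a large Hamming ball must differ in many terms. However, passing from one to the other might delete as many terms as it creates, and then a learner could be made to revise its hypothesis many times without progress. We show that $O(nt^3)$ well-chosen values rule this out. Once they are fixed, *any change to the polynomial increases its sparsity by at least a third of the number of terms changed*.

**Previous work.** The closest work is that of Schapire and Sellie [15]. We use their algorithm as a subroutine. We also use their encoding of a point by the terms it satisfies, and the matrix factorization in their appendix. Their Theorems 2 and 6 show that certain sets of examples prevent the sparsity from decreasing. Our Theorems 5–7 show that larger sets force it to increase by a specified amount.

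Other algorithms for sparse polynomials were given by Bshouty and Mansour [8] and, through multiplicity automata, by Beimel et al. [4]. Bisht, Bshouty and Mazzawi [5] found the optimal number of equivalence queries for multiplicity automata. That bound is in terms of the size of the automaton, which for a $t$-sparse polynomial can be of order $nt$. We know of no earlier polynomial-time algorithm for our problem whose number of equivalence queries is independent of $n$. Recent algorithms that use only membership queries either approximate the target under the uniform distribution [6] or assume that its coefficients do not cancel [11].

Trade-offs between the two kinds of queries were studied for other classes by Balcázar et al. [3] and by Bshouty, Goldman, Hancock and Matar [7]. Our adversary argument is of the standard kind introduced by Angluin [2]. The use of a Hamming ball as a zero test, and of point indicators as hard instances, is due to Clausen et al. [9] and Roth and Benedek [14].

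Our algebraic results have relatives in other areas. Theorem 5 can be viewed as a quantitative boolean analogue of the flat extension theorem of Curto and Fialkow [10]. Theorem 6 is close in spirit to the uniqueness results of Lovitz and Petrov for non-minimal tensor decompositions [12], and to Kneser's theorem for products of codes [13]. Our proofs are direct and do not use these results.

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 proves the algebraic facts behind it, which Section 5 applies to its analysis. Section 6 gives the lower bounds and the main theorems. Section 7 treats semilattices and randomized learners.

## 2 Polynomials, Frames and Test Sets

Throughout, $n\ge2$ and $2\le t\le2^n$. All constants are independent of $F$, and a field operation takes unit time. We assume that a counterexample comes with its value under $f$. Otherwise the value costs one more membership query, which does not affect our upper bounds.

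We order $\{0,1\}^n$ coordinatewise and write $\mathbf a\wedge\mathbf b$ for the coordinatewise product. The all-ones vector is $\mathbf 1$. Let $\pi_{\mathbf a}(\mathbf x)$ be 1 if $\mathbf a\le\mathbf x$ and 0 otherwise, so that $\pi_{\mathbf a}$ is a monomial. Every function $h:\{0,1\}^n\to F$ has a unique expansion

$$h=\sum_{\mathbf a}\tilde h(\mathbf a)\,\pi_{\mathbf a}.$$

We put $terms(h)=\{\mathbf a:\tilde h(\mathbf a)\ne0\}$ and call $sp(h)=|terms(h)|$ the *sparsity* of $h$. We say that $h$ is *$t$-sparse* if $sp(h)\le t$. A learner is *proper* if all its hypotheses are $t$-sparse.

Let $Z(\mathbf x)=\{i:x_i=0\}$. The ball $N_k=\{\mathbf x:|Z(\mathbf x)|\le k\}$ has $V_k$ points. The ratio $\binom nj/\binom n{j-1}=(n-j+1)/j$ decreases with $j$, so

$$V_i\ge\frac{n-i+1}{i}\,V_{i-1}\qquad(1\le i\le n).\tag{1}$$

For a set of points $B$, we define the *test set*

$$Q(B;j,k)=\{\mathbf b_1\wedge\cdots\wedge\mathbf b_j\wedge\mathbf z\ :\ \mathbf b_1,\dots,\mathbf b_j\in B\cup\{\mathbf 1\},\ \mathbf z\in N_k\}.$$

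It has at most $(|B|+1)^jV_k$ points, and it grows with $j$ and with $k$.

We call $B$ a *frame* for $h$ if the matrix $P=(\pi_{\mathbf a}(\mathbf b))$, with rows $\mathbf b\in B$ and columns $\mathbf a\in terms(h)$, has linearly independent columns. The following lemma lets one frame serve for several hypotheses.

**Lemma 1** *Let $B=terms(h_0)$. If $h$ agrees with $h_0$ on $Q(B;2,0)$ and $sp(h)\le sp(h_0)$, then $B$ is a frame for $h$.*

**Proof:** Since $\pi_{\mathbf a}(\mathbf b\wedge\mathbf b')=\pi_{\mathbf a}(\mathbf b)\pi_{\mathbf a}(\mathbf b')$, the matrix $G=(h(\mathbf b\wedge\mathbf b'))_{\mathbf b,\mathbf b'\in B}$ factors as $P\Lambda P^T$, where $\Lambda$ is the diagonal matrix of the nonzero coefficients of $h$. The same matrix $G$ has a corresponding factorization $P_0\Lambda_0P_0^T$ for $h_0$. In any order compatible with $\le$, the square matrix $P_0$ is triangular with unit diagonal. Hence $\operatorname{rank}P\ge\operatorname{rank}G=sp(h_0)\ge sp(h)$. ■

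The only learning result that we need is the following.

**Theorem 2 (Schapire and Sellie [15, Theorems 2 and 11])** *There is a deterministic polynomial-time algorithm* LearnPoly *that, for any $t$-sparse target, runs until an equivalence query is answered "equivalent". It makes $O(nt^3)$ membership queries and at most $nt+2$ equivalence queries, and each of its hypotheses is $t$-sparse.*

## 3 The Algorithm

Our algorithm runs LearnPoly and answers most of its equivalence queries itself. It keeps a table $T$ of all points whose values it has been told, and never queries a point twice. A hypothesis is sent to the real equivalence oracle only after it has been found correct on a test set.

The algorithm, shown in Figure 1, has two parameters. One is a budget $m$ of equivalence queries. The other is a rule $Test$ that assigns a set of points to each frame. A new test set is queried only when the sparsity of the hypothesis increases.

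```
FewQueries(m, Test)
Given: membership and equivalence oracles for the target f

 1  T ← empty table;  s ← −1
 2  run LearnPoly, passing its membership queries to the oracle,
    and answer each of its equivalence queries h as follows:
 3     query all points of Q(terms(h); 2, 0)
 4     if h is wrong at a point of T then answer with that point
 5     if sp(h) > s then
 6        B ← terms(h);  s ← sp(h);  query all points of Test(B)
 7     if h is wrong at a point of T then answer with that point
 8     if m real equivalence queries have been made then
          halt and output h
 9     c ← Equiv(h)
10     if c = "equivalent" then halt and output h
11     record c in T and answer with c
```

Figure 1: The learning algorithm. Giving an answer returns control to LearnPoly.

We call a hypothesis *vetted* if it reaches line 8. At that line the algorithm may output a hypothesis that no oracle has confirmed. We will show that each vetted hypothesis has many more terms than the one before. Once the budget is spent, no other $t$-sparse polynomial is consistent with the table.

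## 4 Properties of Test Sets

In this section, $h$ and $h'$ are distinct polynomials and $B$ is a frame for $h$. We bound

$$\Delta=sp(h')-sp(h)$$

from below, assuming that $h$ and $h'$ agree on various test sets.

Let $g=h'-h$ and $D=terms(g)$. We regard $F^D$ as an algebra under pointwise multiplication, and define

$$\varphi(u)=\sum_{\mathbf d\in D}\tilde g(\mathbf d)\,u(\mathbf d),\qquad\langle u,v\rangle=\varphi(uv).$$

This symmetric bilinear form is nondegenerate, since no $\tilde g(\mathbf d)$ with $\mathbf d\in D$ is zero. For a point $\mathbf a$, let $\tau(\mathbf a)\in F^D$ be the function $\mathbf d\mapsto\pi_{\mathbf d}(\mathbf a)$. Then

$$\tau(\mathbf 1)=1,\qquad\tau(\mathbf a\wedge\mathbf b)=\tau(\mathbf a)\tau(\mathbf b),\qquad\varphi(\tau(\mathbf a))=g(\mathbf a).$$

For $A\subseteq\{1,\dots,n\}$, let $y_A=\tau(\mathbf z)$ where $Z(\mathbf z)=A$. Thus $y_Ay_{A'}=y_{A\cup A'}$. The function $y_i=y_{\{i\}}$ is given by $y_i(\mathbf d)=1-d_i$. Since $g\neq0$, some $\varphi(y_A)$ is nonzero.

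Finally, let

$$W=\operatorname{span}\{\tau(\mathbf b):\mathbf b\in B\cup\{\mathbf 1\}\},\qquad L_k=\operatorname{span}\{y_A:|A|\le k\}.$$

The product of two subspaces is the span of the products of their elements. With this notation, *$h$ and $h'$ agree on $Q(B;j,k)$ if and only if $\varphi$ vanishes on $W^jL_k$.*

Our first lemma says that the dimension of $W$ limits the number of terms that can be deleted.

**Lemma 3** $\Delta\ge|D|-2\dim W$.

**Proof:** Let $w=|D\cap terms(h)|$. Every element of $D\setminus terms(h)$ and of $terms(h)\setminus D$ belongs to $terms(h')$. Therefore $sp(h')\ge(|D|-w)+(sp(h)-w)$. Since $B$ is a frame for $h$, the $w$ columns of $P$ indexed by $D\cap terms(h)$ are independent. The rows of this submatrix are restrictions of elements of $W$, so $w\le\dim W$. ■

The next lemma contains the zero test of [9, 14]. We include a proof because we need the triangular structure as well.

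**Lemma 4** *Suppose that $h$ and $h'$ agree on $N_r$. Let $K$ be an inclusion-minimal set with $\varphi(y_K)\ne0$. Then for $A,A'\subseteq K$,*

$$\langle y_A,y_{K\setminus A'}\rangle\ne0\quad\text{if and only if}\quad A'\subseteq A.$$

*Moreover, $|D|\ge2^{|K|}\ge2^{r+1}$.*

**Proof:** The inner product equals $\varphi(y_{A\cup(K\setminus A')})$. By minimality, this is nonzero exactly when $A\cup(K\setminus A')=K$. The matrix of these inner products is therefore triangular and nonsingular, so $|D|=\dim F^D\ge2^{|K|}$. Agreement on $N_r$ gives $|K|>r$. ■

We now prove three lower bounds on $\Delta$. The first will turn out to be exactly tight.

**Theorem 5** *If $k\ge1$ and $h,h'$ agree on $Q(B;2,k)$, then $\Delta\ge2^{k+1}-2$.*

**Proof:** The space $WL_k$ contains 1, and $\varphi$ vanishes on it. If it were closed under multiplication by every $y_i$, it would contain every $y_A$, and $g$ would be zero. Hence there are $u\in W$ and a set $J$ of size $k+1$ with

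$$uy_J\notin WL_k.\tag{2}$$

We claim that the $2^{k+1}-2$ vectors $uy_A$ with $\emptyset\ne A\subsetneq J$ are linearly independent modulo $W$. Suppose that a nontrivial combination $\sum_Ac_Auy_A$ lies in $W$. Choose $A_0$ of maximum size with $c_{A_0}\ne0$, and multiply by $y_{J\setminus A_0}$. Since $|J\setminus A_0|\le k$, we obtain

$$\sum_Ac_A\,u\,y_{A\cup(J\setminus A_0)}\in WL_k.$$

If $c_A\neq0$ and $A\ne A_0$, then $A$ does not contain $A_0$. In that case $A\cup(J\setminus A_0)$ has at most $k$ elements, and the corresponding summand lies in $WL_k$. It follows that $c_{A_0}uy_J\in WL_k$, contradicting (2).

All these vectors lie in $WL_k$, as does $W$. Since $\varphi$ vanishes on $W^2L_k$, we also have $WL_k\subseteq W^\perp$. Thus

$$\dim W+2^{k+1}-2\le\dim WL_k\le\dim W^\perp=|D|-\dim W,$$

and Lemma 3 completes the proof. ■

The test set of Theorem 5 contains a copy of $N_k$ for every pair of frame elements. To reach the optimal trade-off, we must pay for the large ball only once. The following theorem makes this possible.

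**Theorem 6** *If $h,h'$ agree on $Q(B;3,1)$, then $\Delta\ge sp(h'-h)/3$.*

**Proof:** Let $d=\dim W$. By Lemma 3, it suffices to prove that $|D|\ge3d$.

Choose $I\subseteq D$ of size $d$ such that restriction from $W$ to $F^I$ is an isomorphism. Let $(u_{\mathbf a})_{\mathbf a\in I}$ be the basis of $W$ in which $u_{\mathbf a}$ is 1 at $\mathbf a$ and 0 on the rest of $I$. Since $1\in W$, we have $\sum_{\mathbf a}u_{\mathbf a}=1$. Put $U=D\setminus I$, and let $M$ be the $d\times|U|$ matrix $(u_{\mathbf a}(\mathbf p))$.

We first show that $M$ has rank $d$. Suppose that $u\in W$ vanishes on $U$. Because $\varphi$ vanishes on $W^2$, for each $\mathbf a\in I$ we have

$$0=\varphi(uu_{\mathbf a})=\tilde g(\mathbf a)u(\mathbf a).$$

So $u$ vanishes on $I$ as well, and $u=0$.

Next we construct a multiplier that vanishes on $I$ and nowhere on $U$. For each $\mathbf p\in U$, choose $\mathbf a\in I$ with $u_{\mathbf a}(\mathbf p)\ne0$. Choose a coordinate $i$ in which $\mathbf a$ and $\mathbf p$ differ, and set

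$$v_{\mathbf p}=u_{\mathbf a}\cdot\bigl(y_i-y_i(\mathbf a)\bigr)\in WL_1.$$

This function vanishes on $I$ and is nonzero at $\mathbf p$. Adjoin independent indeterminates $\lambda_{\mathbf p}$ to $F$, and let $v=\sum_{\mathbf p\in U}\lambda_{\mathbf p}v_{\mathbf p}$. Then $v$ vanishes on $I$, and its value at each point of $U$ is a nonzero linear form in the indeterminates.

By assumption $\varphi$ vanishes on $W^3L_1$. So for all $\mathbf a,\mathbf b\in I$,

$$0=\sum_{\mathbf p\in U}\lambda_{\mathbf p}\,\varphi(v_{\mathbf p}u_{\mathbf a}u_{\mathbf b})=\sum_{\mathbf p\in U}\tilde g(\mathbf p)\,v(\mathbf p)\,u_{\mathbf a}(\mathbf p)\,u_{\mathbf b}(\mathbf p).$$

That is, $M\Lambda M^T=0$ for a nonsingular diagonal matrix $\Lambda$ over the extended field. The column space of $\Lambda M^T$ has dimension $d$ and lies in the kernel of $M$, which has dimension $|U|-d$. Hence $|U|\ge2d$ and $|D|\ge3d$. ■

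Together with Lemma 4, this gives $\Delta\ge2^{r+1}/3$ when $h$ and $h'$ also agree on $N_r$. For large $r$, one more test set brings the factor 3 down nearly to 1.

**Theorem 7** *Let $r\ge6$ and $k=\lceil(3r+2)/4\rceil$. If $h,h'$ agree on $N_r\cup Q(B;3,1)\cup Q(B;1,k)$, then*

$$\Delta\ge(1-2e^{-r/8})\,2^{r+1}.$$

**Proof:** Take $K$ as in Lemma 4. If $|K|\ge r+3$, then Theorem 6 gives $\Delta\ge2^{r+3}/3>2^{r+1}$. We may therefore assume that $r+1\le|K|\le r+2$.

Let $\mathcal A$ be the family of sets $A\subseteq K$ with $|A|\le k$ and $|K\setminus A|\le k$. Since $\varphi$ vanishes on $WL_k$, both $y_A$ and $y_{K\setminus A}$ lie in $W^\perp$ for each $A\in\mathcal A$. By Lemma 4, the matrix $(\langle y_A,y_{K\setminus A'}\rangle)_{A,A'\in\mathcal A}$ is triangular and nonsingular. So the restriction of our bilinear form to $W^\perp$ has rank at least $|\mathcal A|$.

On the other hand, $W\subseteq W^\perp$, and $W$ is orthogonal to all of $W^\perp$. This rank is therefore at most $\dim W^\perp-\dim W=|D|-2\dim W$. Lemma 3 now gives $\Delta\ge|\mathcal A|$.

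Finally, $k+1\ge3|K|/4$. By Hoeffding's inequality, at most a fraction $e^{-|K|/8}$ of the subsets of $K$ have more than $k$ elements. Hence $|\mathcal A|\ge(1-2e^{-r/8})2^{r+1}$. ■

## 5 Analysis and Correctness

We first record what the algorithm guarantees for any choice of its parameters.

**Lemma 8** FewQueries *halts on every $t$-sparse target, and the following hold:*

1. *Line 6 is executed at most $t+1$ times, and the rest of the algorithm makes $O(nt^3)$ membership queries.*
2. *When a hypothesis $h$ is vetted, the current set $B$ is a frame for $h$. Moreover, $h$ and all later vetted hypotheses agree with $f$ on $Test(B)$.*
3. *Consecutive vetted hypotheses are distinct.*

**Proof:** Every answer given to LearnPoly is a true counterexample. By Theorem 2, it produces at most $nt+2$ hypotheses, all of them $t$-sparse, so our algorithm halts. Line 3 costs at most $(t+1)^2$ queries per hypothesis. Each execution of line 6 increases $s$, which never exceeds $t$. This proves part 1.

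For part 2, let $h_0$ be the hypothesis for which the current $B$ was set. It passed line 4, so it agrees with $f$ on $Q(B;2,0)$, and these points are in the table. A vetted hypothesis agrees with the whole table. Also, $sp(h)\le s=sp(h_0)$ by lines 5 and 6. So $B$ is a frame for $h$ by Lemma 1. The points of $Test(B)$ were entered in the table at line 6, and are never removed.

Part 3 holds because the counterexample to a vetted hypothesis is entered in the table. ■

**Theorem 9** *For each of the following pairs of bounds, a deterministic proper algorithm identifies every $t$-sparse polynomial on $\{0,1\}^n$ within those bounds. It runs in time polynomial in $n$, $t$ and the bound on membership queries.*

1. *For $1\le k\le n$: $O(t^3V_k)$ membership queries and $\lfloor(t-1)/(2^{k+1}-2)\rfloor$ equivalence queries.*
2. *For $0\le r\le n$: $V_r+O(nt^4)$ membership queries and $\lfloor3t/2^{r+1}\rfloor$ equivalence queries.*
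3. *For $6\le r\le n$ and $k=\lceil(3r+2)/4\rceil$: $V_r+O(nt^4+t^2V_k)$ membership queries and $\lfloor t/((1-2e^{-r/8})2^{r+1})\rfloor$ equivalence queries.*

**Proof:** We run FewQueries with $m$ equal to the stated number of equivalence queries. The test sets, and a number $\gamma$ used below, are as follows.

| Part | $Test(B)$ | $\gamma$ |
|---|---|---|
| 1 | $Q(B;2,k)$ | $2^{k+1}-2$ |
| 2 | $N_r\cup Q(B;3,1)$ | $2^{r+1}/3$ |
| 3 | $N_r\cup Q(B;3,1)\cup Q(B;1,k)$ | $(1-2e^{-r/8})2^{r+1}$ |

The ball $N_r$ is queried only once, and $|B|\le t$. The bounds on membership queries thus follow from part 1 of Lemma 8. The running time and properness follow from Theorem 2.

Suppose that the output is wrong. Then it was produced at line 8, and there were $m+1$ vetted hypotheses $h_1,\dots,h_{m+1}$ with $h_{m+1}\ne f$. Put $h_{m+2}=f$. By Lemma 8, for each $i\le m+1$ the polynomials $h_i$ and $h_{i+1}$ are distinct and agree on $Test(B_i)$, where $B_i$ is a frame for $h_i$. Hence

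$$sp(h_{i+1})\ge sp(h_i)+\gamma.$$

This follows from Theorem 5 in part 1, from Theorem 6 and Lemma 4 in part 2, and from Theorem 7 in part 3. Summing gives $t\ge(m+1)\gamma$. In parts 2 and 3 we have $m=\lfloor t/\gamma\rfloor$, so this is a contradiction.

In part 1 we gain one more term. If $h_1\ne0$, then $sp(h_2)\ge1+\gamma$. If $h_1=0$, then $h_2$ is nonzero and vanishes on $N_k$, so $sp(h_2)\ge2^{k+1}>1+\gamma$ by Lemma 4. In either case $t\ge1+(m+1)\gamma$, contradicting $m=\lfloor(t-1)/\gamma\rfloor$. ■

## 6 Lower Bounds and the Trade-off

Our deterministic lower bounds all use the following adversary. It works on any domain, and it places no restriction on the learner's hypotheses.

**Lemma 10** *Let $\mathcal C_0\ne\emptyset,\mathcal C_1,\dots,\mathcal C_m$ be sets of possible targets. Suppose that for every $i<m$, every $f\in\mathcal C_i$ and every set $R$ of fewer than $q+m$ points, some $f'\in\mathcal C_{i+1}$ with $f'\ne f$ agrees with $f$ on $R$. Then a deterministic learner that makes at most $q$ membership queries must make at least $m$ equivalence queries in the worst case.*

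**Proof:** Suppose that a learner always makes at most $m-1$ equivalence queries. The adversary holds a function $f\in\mathcal C_i$, starting with $i=0$. Let $R$ be the set of points whose values it has revealed.

Membership queries are answered according to $f$. Given an equivalence query $h$, the adversary first checks whether $h=f$. If so, it replaces $f$ by a different function in $\mathcal C_{i+1}$ that agrees with $f$ on $R$. It then returns a point at which $h$ differs from the function that it now holds.

All earlier answers remain valid, since the values on $R$ never change. Throughout, $i\le m-1$ and $|R|<q+m$. So when the learner halts, two distinct targets $f$ and $f'$ are consistent with all the answers, and the output is wrong for one of them. ■

In the first construction, each step changes the target at a single hidden point. Let

$$\delta_{\mathbf b}(\mathbf x)=\prod_{i\notin Z(\mathbf b)}x_i\prod_{i\in Z(\mathbf b)}(1-x_i)$$

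be the indicator of the point $\mathbf b$. Its sparsity is $2^{|Z(\mathbf b)|}$.

**Lemma 11** *If $m2^\rho\le t$ and $q+m\le V_\rho$, then $E(n,t,q)\ge m$.*

**Proof:** Let $\mathcal C_i$ consist of the sums of $i$ indicators of points of $N_\rho$. For $i\le m$ these are $t$-sparse. Given $f$ and $R$ as in Lemma 10, choose $\mathbf b\in N_\rho\setminus R$ and take $f'=f+\delta_{\mathbf b}$. ■

In the second construction, each step also cancels a term created by the step before. This saving is what makes the bound exact.

**Lemma 12** *If $k\ge1$, $t<n$ and $q+t\le\binom{n-t}{k+1}$, then $E(n,t,q)\ge\lfloor(t-1)/(2^{k+1}-2)\rfloor$.*

**Proof:** Put $\gamma=2^{k+1}-2$ and $m=\lfloor(t-1)/\gamma\rfloor$. Write $\mu_A=\prod_{j\notin A}x_j$. For disjoint sets $A$ and $K$, let

$$\Gamma_{A,K}=\mu_{A\cup K}\prod_{j\in K}(1-x_j)=\sum_{J\subseteq K}(-1)^{|K|-|J|}\mu_{A\cup J}.$$

This function is nonzero at $\mathbf x$ if and only if $Z(\mathbf x)\setminus A=K$.

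Let $\mathcal C_i$ consist of the polynomials $f$ of sparsity $1+i\gamma$ with the following property: for some set $A$ of size $i(k+1)$, the monomial $\mu_A$ occurs in $f$, and every monomial of $f$ is $\mu_{A'}$ for some $A'\subseteq A$. Then $\mu_\emptyset\in\mathcal C_0$, and the members of $\mathcal C_0,\dots,\mathcal C_m$ are $t$-sparse.

Take $f\in\mathcal C_i$ with $i<m$, and let $c$ be its coefficient of $\mu_A$. Since $k+1\le\gamma$, we have $|A|\le t$. So at least $q+t\ge q+m$ sets $K$ of size $k+1$ are disjoint from $A$. Given a set $R$ of fewer than $q+m$ points, we can choose such a $K$ that differs from $Z(\mathbf x)\setminus A$ for every $\mathbf x\in R$. Then

$$f'=f+(-1)^kc\,\Gamma_{A,K}$$

differs from $f$ but agrees with it on $R$. It lacks the monomial $\mu_A$, and it has the $2^{k+1}-1$ new monomials $\mu_{A\cup J}$ with $\emptyset\ne J\subseteq K$. Thus $f'\in\mathcal C_{i+1}$, with $A\cup K$ in the role of $A$, and Lemma 10 applies. ■

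We can now prove our main results. In each of them, $C$ is a sufficiently large absolute constant, and the upper bound is attained by a proper algorithm running in time polynomial in $n$, $t$ and $q$.

**Theorem 13** *Let $q\ge Cnt^4$, and let $r\le n$ be the largest integer with $2V_r\le q$. Then*

$$\lfloor t/2^{r+2}\rfloor\le E(n,t,q)\le3t/2^{r+1}.$$

**Proof:** The upper bound is part 2 of Theorem 9, since $V_r+O(nt^4)\le q$.

For the lower bound, we may assume that $m=\lfloor t/2^{r+2}\rfloor\ge1$. Then $r<n$, so $q<2V_{r+1}\le2^{n+1}$. This implies $t^4\le2^n$, and hence $r+2\le n/4$. By (1),

$$V_{r+2}\ge3V_{r+1}>3q/2\ge q+m.$$

Now apply Lemma 11 with $\rho=r+2$. ■

**Theorem 14** *If $k\ge1$, $t<n$ and $Ct^3V_k\le q\le\binom{n-t}{k+1}-t$, then*

$$E(n,t,q)=\left\lfloor\frac{t-1}{2^{k+1}-2}\right\rfloor.$$

**Proof:** Combine part 1 of Theorem 9 with Lemma 12. ■

For fixed $k$, this range of $q$ is nonempty whenever $t^3$ is at most a small constant times $n$. The next theorem applies to larger values of $t$ as well.

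**Theorem 15** *If $r<n$, $V_r\ge(nt)^C$ and $V_r+V_r^{0.95}\le q\le V_{r+1}-t$, then*

$$\lfloor t/2^{r+1}\rfloor\le E(n,t,q)\le(1+4e^{-r/8})\,t/2^{r+1}.$$

**Proof:** The lower bound is Lemma 11 with $\rho=r+1$.

For the upper bound, take $C\ge30$. Since $(nt)^C\le V_r\le(n+1)^r$, we have $r\ge C$. If $2^{r+1}>3t$, then part 2 of Theorem 9 uses at most $q$ membership queries and no equivalence queries.

Otherwise $2^r\le nt$, so $2^{Cr}\le V_r\le2^n$ and $x=n/r\ge30$. Let $k=\lceil(3r+2)/4\rceil$. Then $r-k\ge(r-5)/4\ge r/5$. We also have $x-1\ge(ex)^{3/4}$ and the standard estimate $V_r\le(ex)^r$. So (1) gives

$$V_r/V_k\ge(x-1)^{r-k}\ge(ex)^{3r/20}\ge V_r^{0.15}.$$

Since $nt\le V_r^{1/30}$, it follows that $nt^4+t^2V_k=O(V_r^{0.92})$. As $V_r\ge4^C$, the algorithm in part 3 of Theorem 9 makes at most $V_r+V_r^{0.95}$ membership queries when $C$ is large enough. Finally, $1/(1-2e^{-r/8})\le1+4e^{-r/8}$ for $r\ge30$. ■

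## 7 Applications and Extensions

**General semilattices.** The definitions of $\pi_{\mathbf a}$ and of a $t$-sparse polynomial make sense on any meet-semilattice. Schapire and Sellie [15, Theorem 10] proved that $nt+2$ equivalence queries suffice whenever the semilattice has height $n$. In this setting their bound cannot be improved by more than two.

**Theorem 16** *Let $\mathbb K$ be a field with at least $q+nt$ elements, and let $X$ be the height-$n$ semilattice of proper subspaces of $\mathbb K^{n+1}$, ordered by inclusion. A deterministic learner for $t$-sparse polynomials over $F$ on $X$ that makes at most $q$ membership queries needs at least $nt$ equivalence queries.*

In particular, the single semilattice obtained from $\mathbb K=\mathbb Q$ works for every $q$.

**Proof:** We apply Lemma 10 with $m=nt$. Let $\mathcal C_0=\{0\}$. For $0\le j<t$ and $1\le\ell\le n$, let $\mathcal C_{jn+\ell}$ consist of the functions

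$$\pi_{U_1}+\cdots+\pi_{U_j}+\pi_U,$$

where $U_1,\dots,U_j$ have dimension 1 and $U$ has dimension $n+1-\ell$. Let $R$ be a set of fewer than $q+nt$ elements of $X$. A vector space of dimension at least 2 over $\mathbb K$ has more than $|R|$ hyperplanes.

To leave $\mathcal C_{jn}$, add $\pi_U$ for a hyperplane $U$ of $\mathbb K^{n+1}$ that is not in $R$. Since $U$ is maximal in $X$, this changes the function only at $U$.

To leave $\mathcal C_{jn+\ell}$ with $1\le\ell<n$, replace $U$ by a hyperplane $U'$ of $U$. This changes the value at $\mathbf x$ if and only if $\mathbf x\cap U=U'$. Each element of $R$ thus excludes at most one choice of $U'$, and some choice remains. ■

**Randomized learners.** Randomization improves on Theorem 13 by at most a constant factor and an additive constant.

**Theorem 17** *Let $q$ and $r$ be as in Theorem 13, and suppose that $m=\lfloor t/2^{r+8}\rfloor\ge100$. Suppose that a randomized learner makes at most $q$ membership queries and $\ell$ equivalence queries. If it identifies every $t$-sparse target with probability at least $2/3$, however the counterexamples are chosen, then $\ell\ge m/8$.*

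**Proof:** Assume that $\ell<m/8$. As in the proof of Theorem 13, we have $r+8\le n/4$, and so $V_{r+7}\ge3^6V_{r+1}>200q$. Form a set $H$ by including each point of $N_{r+7}$ independently with probability $p=m/V_{r+7}$. The target $f$ is the indicator of $H$.

By Chebyshev's inequality, $m/2\le|H|\le2m$ with probability at least $0.96$, and in that case $f$ is $t$-sparse. We stop the learner if it exceeds its query bounds. It then succeeds with probability at least $0.64$.

The teacher maintains the set $H'$ of points of $H$ discovered so far, with indicator $f'$. To *probe* a point is to examine whether it lies in $H$, and to add it to $H'$ if so. A membership query is answered by a probe. An equivalence query $h$ is handled as follows, using a fixed order on the points.

- While $h\ne f'$, probe the first point $\mathbf x$ at which they differ. If this discovers a new point of $H$, continue. Otherwise $f(\mathbf x)=f'(\mathbf x)\ne h(\mathbf x)$, and $\mathbf x$ is returned.
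- If $h=f'$, scan for the first point of $H\setminus H'$, add it to $H'$ and return it. If there is none, answer "equivalent".

We treat the learner's output as one more equivalence query, so success implies that $H'=H$ at the end.

Let $S$ be the number of points discovered by probes. There are at most $q+\ell+1+S\le2q+S$ probes. Unexamined points remain independent of the history, so each probe discovers a point with conditional probability at most $p$. Hence $\mathbf E[S]\le p(2q+\mathbf E[S])$, which gives $\mathbf E[S]\le4pq\le m/50$.

By Markov's inequality, $S<m/4$ with probability at least $0.92$. In that case $|H'|\le S+\ell+1<m/2$. The learner therefore succeeds with probability at most $0.08+0.04$, a contradiction. ■

**Random examples.** Angluin [1] showed how to replace equivalence queries by random examples. Applied to part 1 of Theorem 9 with $k=1$, her method properly learns $t$-sparse polynomials under any distribution, with error $\epsilon$ and confidence $1-\delta$. It uses $O(nt^3)$ membership queries and $O((t/\epsilon)\log(t/\delta))$ random examples. The number of examples does not depend on the number of variables.

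## 8 Conclusions and Open Problems

We have determined, within a factor of six up to rounding, the number of equivalence queries needed to learn $t$-sparse polynomials on the boolean domain once $Cnt^4$ or more membership queries are allowed. Theorems 14 and 15 give the exact value and the leading constant in their respective ranges. On general semilattices, the bound of Schapire and Sellie was already optimal to within two queries.

We have not determined the trade-off for small $q$. In particular, we do not know how many membership queries are needed to bring the number of equivalence queries down to $O(t)$. Our algorithm uses $O(nt^3)$, and we do not claim that this is optimal.

It would also be interesting to find the leading constant when $t=n^\alpha$ and $q=n^\beta$ for fixed exponents outside the range of Theorem 14. The hidden polynomials of Section 6 can then share or cancel further terms, and we expect the answer to depend on both exponents.
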